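# A Short Analysis of Interval Bounds for Products of Variables with Zero Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryoo and Sahinidis showed that, over a box with zero lower bounds, recursive arithmetic intervals yield both envelopes of the product of $p$ variables, and arithmetic intervals yield its concave envelope. We derive this from two explicit convex combinations, with no polyhedral theory. We also give a short proof of their formula for the arithmetic interval lower bound over the same boxes.

**Key words:** Convex envelopes, Multilinear monomials, Arithmetic intervals, Recursive McCormick relaxation

## 1. Introduction

We study convex and concave bounds for the monomial

$$\varphi(y):=\prod_{j=1}^p y_j,\qquad p\geqslant 2, \tag{1}$$

over a box whose lower bounds are all zero. Such bounds are needed whenever a multilinear function is relaxed term by term. After scaling, the box is $[0,1]^p$, and the convex and concave envelopes of (1) are

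$$W(y):=\max\Big\{0,\;1-\sum_{j=1}^p(1-y_j)\Big\},\qquad M(y):=\min_{1\leqslant j\leqslant p}y_j. \tag{2}$$

McCormick [7] and Al-Khayyal and Falk [1] treat two variables, and Crama [2] establishes the envelopes (2) for all $p$; see also Rikun [9] and Sherali [11]. In probability, $W$ and $M$ are Fréchet's sharp bounds for an intersection of events [3]; see also [8, Section 2.10].

Ryoo and Sahinidis [10] compare several general schemes for bounding (1). Their main theorem says that recursive arithmetic intervals (rAI) produce both envelopes and that arithmetic intervals (AI) produce the concave one [10, Theorems 5–9]. They complete the comparison by computing the AI lower bound exactly [10, Theorems 10 and 11]. Their abstract refers to $\mathbb R^p_+$, but these theorems assume zero lower bounds, and Example 1 below shows that the assumption cannot be dropped.

Luedtke, Namazifar and Linderoth [6] prove that rAI is also exact over boxes symmetric about the origin. Khajavirad [4, Proposition 2] obtains its exactness over the unit cube by adding up the defining inequalities, taking the convex hull of the graph of (1) as known. Lee, Skipper and Speakman [5, Section 1] give a brief derivation of that hull. They recall that it is generated by the vertices of the box, view it as a pyramid over a truncated box, and lift the facets of the base. Together, [4] and [5] give the shortest earlier route to the rAI result that we know. The original proof in [10] subdivides the cube and uses the extreme points of each piece.

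The present paper reproves Theorems 5–11 of [10] from the definitions, with two simplifications.

- For the main theorem, each envelope costs one application of Jensen's inequality to an explicit convex combination. The points combined need not be vertices. This removes the reduction to vertices, the description of the truncated cube, the subdivisions and the lifting.
- For the AI lower bound, the long computation with binomial sums in [10] is replaced by a pairing of terms. The pairing also repairs the last step of that computation (Remark 2).

Section 2 defines the two schemes. Section 3 contains the proofs, and Section 4 concludes.

## 2. Bounding Schemes

Both schemes commute with positive scalings of the variables, as do the envelopes. A box $\prod_j[0,y_j^U]$ with all $y_j^U>0$ may therefore be replaced by $[0,1]^p$. We use the following notation:

- $P:=\{1,\dots,p\}$, and $S-a:=S\setminus\{a\}$;
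- $\varphi_S:=\prod_{j\in S}y_j$ for $S\subseteq P$, with $\varphi_\emptyset:=1$;
- $conv_\varphi$: the largest convex underestimator of $\varphi$ on the box;
- $conc_\varphi$: the smallest concave overestimator of $\varphi$ on the box;
- $e_j$: the $j$th unit vector, and $\mathbf 1:=(1,\dots,1)$.

A set is called even or odd according to its cardinality. Empty sums are zero.

### 2.1. ARITHMETIC INTERVALS (AI)

AI multiplies one bound inequality for each variable. For $I\subseteq S$, this gives

$$0\leqslant\prod_{j\in I}(1-y_j)\prod_{j\in S\setminus I}y_j=(-1)^{|I|}\sum_{T\subseteq I}(-1)^{|T|}\varphi_{S\setminus T}.$$

Solving for $\varphi_S$ gives a lower bound when $I$ is even and an upper bound when $I$ is odd. Each shorter product is then replaced by its own lower or upper bound, according to its sign.

Thus the AI bounds $L_S$ and $U_S$ of $\varphi_S$ are $L_S=U_S=\varphi_S$ for $|S|\leqslant1$ and, for $|S|\geqslant 2$,

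$$L_S:=\max_{\substack{I\subseteq S\\ I\text{ even}}}B_S(I),\qquad B_S(I):=\sum_{\substack{T\subseteq I\\ T\text{ odd}}}L_{S\setminus T}-\sum_{\substack{\emptyset\neq T\subseteq I\\ T\text{ even}}}U_{S\setminus T}, \tag{3}$$

$$U_S:=\min_{\substack{I\subseteq S\\ I\text{ odd}}}\Bigg\{\sum_{\substack{T\subseteq I\\ T\text{ odd}}}U_{S\setminus T}-\sum_{\substack{\emptyset\neq T\subseteq I\\ T\text{ even}}}L_{S\setminus T}\Bigg\}. \tag{4}$$

By construction, $L_S$ is convex, $U_S$ is concave, and $L_S\leqslant\varphi_S\leqslant U_S$. The scheme returns $\underline\varphi_{AI}:=L_P$ and $\overline\varphi_{AI}:=U_P$.

### 2.2. RECURSIVE ARITHMETIC INTERVALS (rAI)

Fix any order and bracketing of the factors in (1). This builds $\varphi$ by $p-1$ multiplications $\varphi_S=\varphi_J\varphi_K$, where $S$ is the disjoint union of $J$ and $K$. At each one, rAI applies the bilinear bounds

$$\max\{0,x+x'-1\}\leqslant xx'\leqslant\min\{x,x'\},\qquad x,x'\in[0,1].$$

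Starting from $\ell_{\{j\}}=u_{\{j\}}=y_j$, it sets

$$\ell_S:=\max\{0,\;\ell_J+\ell_K-1\},\qquad u_S:=\min\{u_J,u_K\}. \tag{5}$$

Again $\ell_S$ is convex, $u_S$ is concave, and $\ell_S\leqslant\varphi_S\leqslant u_S$. The scheme returns $\underline\varphi_{rAI}:=\ell_P$ and $\overline\varphi_{rAI}:=u_P$.

## 3. Comparison of the Bounding Schemes

We begin with the envelopes. Only one inequality is needed for each, because the schemes themselves will supply the other.

**LEMMA 1.** *On $[0,1]^p$, we have $conv_\varphi\leqslant W$ and $conc_\varphi\geqslant M$.*

*Proof.* Fix $y\in[0,1]^p$ and put

$$\lambda_j:=\frac{1-y_j}{\max\{1,\ \sum_k(1-y_k)\}},\qquad\text{so that}\qquad W(y)+\sum_j\lambda_j=1.$$

Since $0\leqslant y_j\leqslant1-\lambda_j$, there is a point $t\in[0,1]^p$ with $y_j=(1-\lambda_j)t_j$ for all $j$. Equivalently,

$$y=W(y)\,t+\sum_j\lambda_j\,(t-t_je_j). \tag{6}$$

This is a convex combination of points of the cube, and $\varphi$ vanishes at each $t-t_je_j$. Hence $conv_\varphi(y)\leqslant W(y)\varphi(t)\leqslant W(y)$.

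Every $y_j$ lies in $[M(y),1]$, so for some $v\in[0,1]^p$,

$$y=M(y)\,\mathbf 1+(1-M(y))\,v. \tag{7}$$

As $\varphi(\mathbf 1)=1$ and $\varphi(v)\geqslant0$, we get $conc_\varphi(y)\geqslant M(y)$. □

The main theorem, which comprises Theorems 5–9 of [10], now follows.

**THEOREM 1.** *On $[0,1]^p$, $p\geqslant2$, and for every order and bracketing used by rAI,*

$$\underline\varphi_{rAI}=conv_\varphi=W,\qquad \overline\varphi_{rAI}=\overline\varphi_{AI}=conc_\varphi=M.$$

*Proof.* By (5), $1-\ell_S\leqslant(1-\ell_J)+(1-\ell_K)$ at each multiplication. Adding these $p-1$ inequalities gives $1-\ell_P\leqslant\sum_j(1-y_j)$. As $\ell_P\geqslant0$, Lemma 1 yields

$$W\leqslant\ell_P\leqslant conv_\varphi\leqslant W.$$

Also by (5), $u_P=M$. Finally, the choice $I=\{a\}$ in (4) gives $U_S\leqslant U_{S-a}$. Deleting all indices but $j$ shows that $U_P\leqslant y_j$, so Lemma 1 yields

$$M\leqslant conc_\varphi\leqslant U_P\leqslant M.\qquad\square$$

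**REMARK 1.** (i) The weights in (6) adapt the classical way of attaining Fréchet's lower bound, in which the complementary events are made disjoint when possible; compare [3] and [8, Section 2.10]. The auxiliary point $t$ lets a single identity cover the whole cube. Identity (7) corresponds to a segment through the apex of the pyramid in [5]. The estimates on the schemes in the last proof are those of [10, Theorems 7–9], in the summed form used in [4].

(ii) Suppose that rAI is kept as a linear system, with an auxiliary variable $w_S$ for each product. The same summation gives $W\leqslant w_P\leqslant M$ at every feasible point. The projection of the system onto $(y,w_P)$ is convex and contains the graph of $\varphi$. By Theorem 1, it is therefore the convex hull of that graph.

We turn to the AI lower bound. Theorem 1, applied to the variables in $S$, gives

$$U_S=\min_{j\in S}y_j\qquad\text{for every }S\subseteq P, \tag{8}$$

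where the empty minimum is $1$. The next lemma shows that sets $I$ with more than two elements are redundant in (3).

**LEMMA 2.** *On $[0,1]^p$, for $|S|\geqslant2$,*

$$L_S=\max\Big\{0,\ \max_{a,b\in S,\ a\neq b}\big(L_{S-a}+L_{S-b}-U_{S-a-b}\big)\Big\}.$$

*Proof.* The quantities on the right are $B_S(\emptyset)$ and $B_S(\{a,b\})$. Fix $y$ and a nonempty even set $I\subseteq S$. Choose $a\in I$ with $y_a$ largest, and any $b\in I-a$. It suffices to show that $B_S(I)\leqslant B_S(\{a,b\})$.

Pair each odd $T\subseteq I$ with the even set $T'$ obtained by inserting or deleting $a$. Since $T\neq I$, the set $S\setminus T$ contains an index of $I$, and so $U_{S\setminus T}\leqslant y_a$. Since $S\setminus T'\subseteq(S\setminus T)\cup\{a\}$, (8) gives

$$L_{S\setminus T}\leqslant U_{S\setminus T}=\min\{U_{S\setminus T},\,y_a\}\leqslant U_{S\setminus T'}.$$

In (3), the subsets of $\{a,b\}$ are paired among themselves and contribute $B_S(\{a,b\})$. Every other pair contributes $L_{S\setminus T}-U_{S\setminus T'}\leqslant0$. □

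Solving this recursion gives Theorem 10 of [10].

**THEOREM 2.** *Let $y\in[0,1]^p$, $p\geqslant2$, and order the indices so that $y_{i_1}\geqslant\dots\geqslant y_{i_p}$. Then*

$$\underline\varphi_{AI}(y)=\max\Bigg\{0,\ \sum_{j=1}^py_j-(p-1)+\sum_{l=1}^{p-3}2^{p-3-l}\Big(\sum_{k=1}^ly_{i_k}-l\Big)\Bigg\}.$$

*Proof.* Let $\delta_l(S)$ be the sum of the $l$ smallest of the numbers $1-y_j$, $j\in S$. With $n=|S|$, put

$$F_S:=1-\delta_n(S)-\sum_{l=1}^{n-3}2^{n-3-l}\delta_l(S).$$

We prove $L_S=\max\{0,F_S\}$ by induction on $n\geqslant 2$; the theorem is the case $S=P$. Lemma 2 settles $n=2$.

Let $n\geqslant3$, take distinct $a,b\in S$, and write $R:=S-a-b$. By (8), $U_R=1-\delta_{n-2}(R)+\delta_{n-3}(R)$. Therefore

$$\begin{aligned}G_{ab}&:=F_{S-a}+F_{S-b}-U_R\\&=1-\delta_n(S)-\delta_{n-3}(R)-\sum_{l=1}^{n-4}2^{n-4-l}\big(\delta_l(S-a)+\delta_l(S-b)\big).\end{aligned}$$

Replacing $R$, $S-a$ and $S-b$ by $S$ in the last line gives $F_S$. For $l\leqslant n-3$, deleting $a$, $b$ or both from $S$ cannot decrease $\delta_l$. It leaves $\delta_l$ unchanged if $y_a$ and $y_b$ are the two smallest coordinates in $S$. Hence $\max_{a\neq b}G_{ab}=F_S$.

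By induction, $L_{S-a}+L_{S-b}-U_R\geqslant G_{ab}$. Suppose that the left side is positive. Then $L_{S-a}$ and $L_{S-b}$ are both positive, since each is at most $U_R$ by (8). They thus equal $F_{S-a}$ and $F_{S-b}$, and the left side equals $G_{ab}$. Lemma 2 now gives $L_S=\max\{0,F_S\}$. □

**REMARK 2.** The plan of reducing to $|I|=2$ comes from [10], and pairing subsets by one element is the usual device of inclusion–exclusion. What makes the pairing work here is the choice of a *largest* coordinate in $I$. In [10], a set of size $l\geqslant4$ is compared with the pair of *smallest* coordinates. For $l=p$, that computation ends with the assertion

$$y_{i_{p-2}}+y_{i_1}-y_{i_{p-1}}-1\leqslant0,$$

which fails for $p=4$ and $y=(1,1,0,0)$. Lemma 2 avoids this step, and the formula stated in [10] is correct.

The following consequence contains Theorem 11 of [10].

**COROLLARY 1.** *On $[0,1]^p$, $p\geqslant 2$, the bound $\underline\varphi_{rAI}$ dominates every convex underestimator of $\varphi$, including those given by AI and by the exponent transformation of [10]. It coincides with $\underline\varphi_{AI}$ on the whole cube if and only if $p\leqslant3$.*

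*Proof.* The first claim follows from Theorem 1. For $p\leqslant3$, Theorem 2 gives $\underline\varphi_{AI}=W$. For $p\geqslant4$ and $y=\frac{p}{p+1}\mathbf 1$, it gives $\underline\varphi_{AI}(y)=0$, whereas $W(y)=\frac1{p+1}$. □

Finally, none of the three exactness statements in Theorem 1 extends to all boxes in $\mathbb R^p_+$. On a general box, the schemes use the factors $y_j-y_j^L$ and $y_j^U-y_j$ in place of $y_j$ and $1-y_j$.

**EXAMPLE 1.** Apply rAI to $(y_1y_2)y_3$ over $[1,2]^3$ at $y=(2,1,\frac32)$. This point lies on an edge of the box, along which $\varphi$ is affine, so both envelopes equal $3$ there. The inner product $w=y_1y_2$ has range $[1,4]$, and both of its bounds equal $2$ at $y$. Thus rAI returns

$$\max\{w+y_3-1,\ 2w+4y_3-8\}=\tfrac52,\qquad \min\{w+4y_3-4,\ 2w+y_3-2\}=\tfrac72.$$

For AI, take the center of $[1,2]^4$. The upper bounds come from $\prod_j(y_j-c_j)\leqslant0$, where $c$ is a permutation of $(2,1,1,1)$ or $(2,2,2,1)$. At the center, each bilinear lower bound equals $2$, and each trilinear upper bound is at least $(1+8)/2$ by concavity. With $\sigma_k$ the $k$th elementary symmetric function of $c$, the resulting bound is at least

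$$\tfrac92\sigma_1-2\sigma_2+\tfrac32\sigma_3-\sigma_4\in\{13,\tfrac{35}2\}.$$

However, $\varphi(y)\leqslant\frac14\sum_jy_j^4\leqslant\frac14\sum_j(15y_j-14)$ on the box. The concave envelope at the center is therefore at most $\frac{17}2$.

## 4. Conclusions

Over a box with zero lower bounds, the envelope theorem of Ryoo and Sahinidis follows from the identities (6) and (7) and the inequalities that define the schemes. Their formula for the AI lower bound needs in addition one pairing of subsets and one induction. The pairing also explains why the larger products of bound factors do not help: at each point, the lower bound from four or more upper-bound factors is dominated by one that uses only two of them.
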